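\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prp}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Hobs}{\mathbb{H}_0^{\mathrm{obs}}}
\newcommand{\Qobs}{\mathbb{Q}_0^{\mathrm{obs}}}
\DeclareMathOperator{\REG}{REG}
\DeclareMathOperator{\IPW}{IPW}
\DeclareMathOperator{\DR}{DR}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Identification under\\ Instrumented Common Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An instrument may share an unobserved cause with the outcome. \citet{tien2022} showed that proxies for this cause can still identify average causal effects. We prove the main theorem of that paper in one paragraph, without lemmas and without its latent bridge and conditional exclusion assumptions. The proof rests on a single function, the conditional bias of a candidate bridge. One average of this function is the observed moment condition, and another is the error of the identification formula. The same function gives the companion theorem under first stage restrictions, once the control quantity is recognised as the rank of a scalar disturbance. Two conditions missing from the original statements are made explicit, and counterexamples show that neither can be omitted.
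\end{abstract}

\section{Introduction}

Instruments are often confounded themselves. In the \emph{instrumented common confounding} (ICC) model of \citet{tien2022}, an instrument $Z$ is valid only given an unobserved variable $U$, for which a proxy $W$ is available. The treatment $A$ may remain endogenous given $U$. The main theorem concerns an outcome $Y$ with an additive disturbance. It states that every solution $h$ of $\E{Y-h(A,W)\mid Z}=0$ yields the average causal effect. A companion theorem replaces additivity by a monotone first stage. We mark numbers from that paper with a T, so these are theorems T4.1 and T5.2.

The original proofs first express the effect as if $U$ were observed. They then express it through bridge functions defined conditional on $U$, and finally compare those with the solutions of observable equations. This takes four lemmas for T4.1, and seven more lemmas and an intermediate theorem for the first stage results. Three observations remove most of these steps.

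\begin{enumerate}
\item It is easier to compute the error of the formula than the effect itself. The error and the observed moment are two averages of one function $b$, and completeness forces $b=0$. This is the whole proof of the main theorem. No latent bridge function is introduced, and no solution sets are compared.
\item Tien's control quantity, an average of conditional distribution functions, equals $F_M(M)$ for the scalar $M$ that enters the first stage. This replaces the no-crossing argument and the transfer between control variables in lemma T5.0.2 and theorem T5.1.
\item The three functionals in T5.2 agree because of the observable equations alone. So only one of them needs a causal argument, and only at one $h$. The density calculations that link latent and observable action bridges are not needed.
\end{enumerate}

Neither theorem is correct exactly as printed. T4.1 needs an overlap condition, and one of the two cases of T5.2 needs an independence condition that holds given the first stage disturbance. The original proofs rely on conditions of this kind. We state them and show that the theorems fail without them. Apart from these two repairs, our hypotheses are weaker than those used in the original proofs, and our conclusions are the same.

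Section \ref{sec:lit} credits the ideas we use, and section \ref{sec:setup} fixes the model. The main theorem is in section \ref{sec:outcome} and its companion in section \ref{sec:first}. Section \ref{sec:examples} gives the counterexamples, section \ref{sec:conclusion} concludes, and section \ref{sec:proofs} contains the proofs.

\section{Related Literature} \label{sec:lit}

The model and both identification formulas are due to \citet{tien2022}, and we know of no other proof of them. Completeness is the relevance condition of nonparametric IV \citep{newey2003}. Using it to pass from an observable equation to an equation conditional on $U$ is the idea of \citet{miao2018}; see also \citet{cui2020} and \citet[appendix C]{singh2020}. Their argument is the closest relative of our proof of the main theorem, and our completeness step is theirs and Tien's. Their theorems do not apply here, because they require $A$ to be unconfounded given $U$.

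Identification from two bridge functions without completeness is due to \citet{kallus2021}, whom Tien follows. The pairing in equation \eqref{eq:pair} is their argument. It is an instance of the adjoint representation of linear functionals in conditional moment models \citep{severini2012,bennett2022}, which \citet{yao2026} apply to a randomised instrument with proxies for compliance.

Ranks of first stage disturbances are the control variables of \citet{imbens2009}. In a different model, which assumes a sufficient index of the instruments, \citet{tien2023} also lets $U$ act on the treatment through a scalar disturbance and uses the rank of that disturbance given the index. The difference between marginal and joint independence for control functions is discussed by \citet{puli2019}. Our contribution is a shorter route through these known tools. None of the identification results above is used in our proofs.

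\section{Setup} \label{sec:setup}

We observe $(Y,A,Z,W)$ but not $U$. All variables take values in standard Borel spaces, and all functions are jointly measurable. Given a $\sigma$-finite measure $\mu$ on the treatment space and a real contrast function $\pi$, the target is
\[
J \coloneqq \E{\int Y(a)\pi(a)\,d\mu(a)},
\]
where $Y(a)$ is the potential outcome. We take $Y$ to be integrable. The integrals that define $J$ and the identification formulas are understood to converge absolutely.

\begin{assumption}[Common confounding] \label{a:cc}
$Y=Y(A)$ and $W \CI (A,Z)\mid U$.
\end{assumption}

We say that \emph{overlap holds given} a variable $S$ if, for every measurable set $N$,
\[
\Prp{(A,S)\in N}=0 \quad\Longrightarrow\quad \int \Prp{(a,S)\in N}\,|\pi(a)|\,d\mu(a)=0.
\]
When $A$ has a conditional $\mu$-density $f(a\mid S)$, this means that $f(a\mid S)>0$ almost everywhere on $\{\pi\neq0\}$. Cancelling the density then gives
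\begin{equation} \label{eq:weight}
\E{\frac{\pi(A)}{f(A\mid S)}\,t(A,S)}=\E{\int t(a,S)\pi(a)\,d\mu(a)}
\end{equation}
whenever either side converges absolutely.

\subsubsection*{Notation}
$L_2(X)$ denotes the square-integrable functions of $X$, and $P_\xi(\cdot\mid s)$ is the conditional law of $\xi$ given $S=s$. An integral against this law is set to zero where it does not converge absolutely. The relation $\xi\CI(A,Z)\mid S$ says that $P_\xi(\cdot\mid S)$ is also the law of $\xi$ given $(A,Z,S)$. In that case, for integrable $t(A,S,\xi)$,
\begin{equation} \label{eq:ci}
\E{t(A,S,\xi)\mid A,Z,S}=\int t(A,S,x)\,P_\xi(dx\mid S).
\end{equation}

\section{Identification with Outcome Model Restrictions} \label{sec:outcome}

\begin{assumption}[Additive disturbance] \label{a:outcome}
\leavevmode
\begin{enumerate}
\item $Y(a)=k_0(a,U)+\varepsilon$, where $k_0\in L_2(A,U)$ and $\E{\varepsilon\mid Z}=0$.
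\item Completeness: if $g\in L_2(A,U)$ and $\E{g(A,U)\mid Z}=0$, then $g(A,U)=0$ almost surely.
\item Overlap holds given $U$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Main theorem, T4.1] \label{t:main}
Let assumptions \ref{a:cc} and \ref{a:outcome} hold. Every $h\in L_2(A,W)$ with $\E{Y-h(A,W)\mid Z}=0$ satisfies
\[
J=\E{\int h(a,W)\pi(a)\,d\mu(a)}.
\]
\end{theorem}

The treatment may be discrete or continuous, $\pi$ may change sign, and $h$ need not be unique. Item 1 is the structural model T4.1, with $\E{\varepsilon\mid Z,U}=0$ weakened to $\E{\varepsilon\mid Z}=0$. We do not use the exclusion restriction $Y(a)\CI(A,Z)\mid U$ of T3.1.2a or the latent bridge function of T3.1.3b.

\subsubsection*{Comment on Overlap}
Item 3 does not narrow the theorem. If the conclusion $g=0$ in Tien's completeness condition is read pointwise, then overlap follows by taking $g$ to be the indicator of a null set. If it is read almost surely, then overlap is used tacitly in the proof of lemma T4.0.2, where an almost sure identity in $(A,U)$ is evaluated at $(a,U)$. Section \ref{ssec:ex-overlap} shows that every failure of overlap produces a counterexample.

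\section{Identification with First Stage Restrictions} \label{sec:first}

The treatment is now real-valued, and the outcome need not be additive.

\begin{assumption}[Monotone first stage] \label{a:first}
\leavevmode
\begin{enumerate}
\item $Y(a)=g(a,U,\varepsilon)$ and $A=\psi(Z,M)$, where $M$ is scalar and $\psi(z,\cdot)$ is strictly increasing for almost every $z$.
\item $\varepsilon\CI Z\mid(M,U)$.
\item Given $(M,U)$, the treatment has a conditional $\mu$-density and overlap holds.
\end{enumerate}
\end{assumption}

As in Tien's proofs, we read monotone as increasing, and we read the common support condition T5.2 as positivity of the treatment density given $U$ and the first stage disturbance. The latter is item 3.

\subsection{The Control Variable}

Put $G(a,z)\coloneqq\Prp{\psi(z,M)\le a}$ and $V\coloneqq G(A,Z)$. This one definition covers both cases of T5.2.

Under assumption T5.4, $M=m(U,\eta)$ with $m$ strictly monotone in $\eta$, and $(\eta,\varepsilon)\CI Z\mid U$. Hence $(M,\varepsilon)\CI Z\mid U$, which gives item 2 and $F_{A|Z,U}(a\mid z,u)=\Prp{\psi(z,M)\le a\mid U=u}$. Averaging over the law of $U$ shows that Tien's control quantity $\int F_{A|Z,U}(A\mid Z,u)\,dF_U(u)$ is $V$.

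Under assumption T5.3, $M=\eta$ is independent of $Z$, so Tien's control variable $F_{A|Z}(A\mid Z)$ is again $V$. Here item 2 replaces the printed condition $\varepsilon\CI Z\mid U$, which is too weak (section \ref{ssec:ex-joint}). Item 2 holds if $(\eta,\varepsilon)\CI Z\mid U$. Since $\eta$ is a function of $(A,Z)$, it also holds if $\varepsilon\CI(A,Z)\mid U$, the structural form of T3.1.2a.

\begin{lemma} \label{l:rank}
Let assumptions \ref{a:cc} and \ref{a:first} hold, and put $S\coloneqq(V,U)$. Then $V=F_M(M)$, each of $\varepsilon$ and $W$ is independent of $(A,Z)$ given $S$, and overlap holds given $S$ and given $(V,W)$.
\end{lemma}

\subsection{Action and Outcome Bridge Functions}

Consider functions $h\in L_2(A,V,W)$ and functions $q$ with $\pi q\in L_2(A,V,Z)$. We omit arguments when they are the observed variables. The latent and observable bridge functions are
\begin{align*}
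\mathbb{H}_0&=\{h:\E{Y-h\mid A,V,U}=0\},\\
\Hobs&=\{h:\E{Y-h\mid A,V,Z}=0\},\\
\mathbb{Q}_0&=\{q:\E{\pi q\mid A,V,U}=\pi(A)/f(A\mid V,U)\},\\
\Qobs&=\{q:\E{\pi q\mid A,V,W}=\pi(A)/f(A\mid V,W)\}.
\end{align*}
The weighting, regression and doubly robust functionals are
\begin{gather*}
\IPW(q)=\E{\pi qY},\qquad \REG(h)=\E{\int h(a,V,W)\pi(a)\,d\mu(a)},\\
\DR(h,q)=\E{\pi q\,(Y-h)}+\REG(h).
\end{gather*}
By our convention, $\pi qY$ is integrable for bridge functions $q$. This is automatic when $Y$ has finite variance.

\begin{theorem}[T5.2] \label{t:first}
Let assumptions \ref{a:cc} and \ref{a:first} hold, and let at least one of $\mathbb{H}_0$ and $\mathbb{Q}_0$ be nonempty. For all $h\in\Hobs$ and $q\in\Qobs$,
\[
J=\IPW(q)=\REG(h)=\DR(h,q).
\]
\end{theorem}

Each of the three clauses of T5.2 provides an element of $\Hobs$, an element of $\Qobs$ and one latent bridge function. The theorem therefore contains all three clauses, as well as corollary T5.2.1.

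\subsection{Identification of the Control Variable}

Theorem \ref{t:first} holds whether or not $V$ is known, but applying it requires $G$. Under T5.3, $G=F_{A|Z}$ is observed. Under T5.4, it is recovered from two further proxies $W_0$ and $W_1$. The conditions below are T5.5 and T5.6, in the form in which Tien's proofs use them.

\begin{lemma} \label{l:control}
Let $A=\psi(Z,M)$ with $M\CI Z\mid U$, and let $A\CI W_0\mid(Z,U)$ and $W_1\CI Z\mid U$. Suppose the law of $U$ has a density $\rho(Z,\cdot)$ with respect to its conditional law given $Z$. Fix $a$, and suppose there are $\kappa\in L_2(Z,W_0)$ and $\tau_0\in L_2(Z,W_1)$ with
\[
\E{\kappa\mid Z,W_1,U}=\rho(Z,U),\qquad \E{\tau_0\mid Z,W_0,U}=\Prp{A\le a\mid Z,U}.
\]
Then $\E{\tau\mid Z,W_0}=\Prp{A\le a\mid Z,W_0}$ has a solution $\tau\in L_2(Z,W_1)$, and every such solution satisfies $G(a,Z)=\int\tau(Z,w)\,dF_{W_1}(w)$ almost surely.
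\end{lemma}

Since $G(\cdot,z)$ is right-continuous, applying the lemma to rational $a$ determines $V=G(A,Z)$ almost surely.

\section{Numerical Examples} \label{sec:examples}

\subsection{Failure of overlap} \label{ssec:ex-overlap}

Take any model that satisfies the printed hypotheses of theorem T4.1, and suppose a set $N$ violates overlap given $U$. Shrinking $N$, we may assume that its treatment values lie in a set of finite $\mu$-measure on which $\pi$ is bounded and has one sign. Replace $k_0$ by $k_0+1_N$. The hypotheses and the law of $(Y,A,Z,W,U)$ are unchanged, but $J$ moves by $\int\Prp{(a,U)\in N}\pi(a)\,d\mu(a)\neq0$. The formula must fail in one of the two models.

For a concrete case, let $A=Z=U$ be a fair coin, let $W$ be constant, and let $Y(a)=1\{a\neq U\}$ with $\varepsilon=0$. Completeness holds and $Y=0$, so $h=0$ solves both the latent and the observable bridge equation. Yet $\E{Y(1)}=1/2$.

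\subsection{Failure of joint independence} \label{ssec:ex-joint}

Let $U$ and $W$ be constant. Let $Z$ and $\eta$ be independent and uniform on $[-2,2]$ and $[-1,1]$ respectively. With $\mu$ the Lebesgue measure, set
\[
A=Z+\eta,\qquad Y(a)=\varepsilon=\eta\sgn Z,\qquad \pi=\tfrac12\,1_{[-1,1]}.
\]
By symmetry $\varepsilon\CI Z$, so T5.3 holds, and $J=0$. Here $V=(\eta+1)/2$ and $f(a\mid V)=1/4$ for $|a|\le1$, so common support holds. The functions $h(a,V)=\eta\sgn(a-\eta)$ and $q=4$ are both latent and observable bridge functions. However,
\[
\REG(h)=\frac12\int_{-1}^1\frac{a^2-1}{2}\,da=-\frac13\neq J.
\]

\section{Concluding Remarks} \label{sec:conclusion}

Both ICC theorems say that a weighted average of the conditional bias $b$ vanishes. With a complete instrument, $b$ is zero for every solution of the observed moment condition. With a latent outcome bridge, $b$ is zero for one solution, and all solutions give the same value. With a latent action bridge, the weighted average is itself an observed moment. Monotonicity of the first stage serves only to supply the variable on which to condition.

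\begin{thebibliography}{99}

\bibitem[Bennett et~al.(2022)]{bennett2022}
A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis and M.~Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.

\bibitem[Cui et~al.(2020)]{cui2020}
Y.~Cui, H.~Pu, X.~Shi, W.~Miao and E.~Tchetgen Tchetgen. Semiparametric proximal causal inference. arXiv:2011.08411, 2020.

\bibitem[Imbens and Newey(2009)]{imbens2009}
G.~W. Imbens and W.~K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77(5):1481--1512, 2009.

\bibitem[Kallus et~al.(2021)]{kallus2021}
N.~Kallus, X.~Mao, M.~Uehara and Z.~Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, first posted 2021.

\bibitem[Miao et~al.(2018)]{miao2018}
W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105(4):987--993, 2018.

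\bibitem[Newey and Powell(2003)]{newey2003}
W.~K. Newey and J.~L. Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71(5):1565--1578, 2003.

\bibitem[Puli and Ranganath(2019)]{puli2019}
A.~M. Puli and R.~Ranganath. General control functions for causal effect estimation from instrumental variables. arXiv:1907.03451, 2019.

\bibitem[Severini and Tripathi(2012)]{severini2012}
T.~A. Severini and G.~Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170(2):491--498, 2012.

\bibitem[Singh(2020)]{singh2020}
R.~Singh. Kernel methods for unobserved confounding: Negative controls, proxies, and instruments. arXiv:2012.10315, 2020.

\bibitem[Tien(2022)]{tien2022}
C.~Tien. Instrumented common confounding. arXiv:2206.12919, 2022.

\bibitem[Tien(2023)]{tien2023}
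C.~Tien. Relaxing instrument exogeneity with common confounders. arXiv:2301.02052, 2023.

\bibitem[Yao and Yin(2026)]{yao2026}
Z.~Yao and G.~Yin. Bridging local and population causal effects: A proximal instrumental variable approach. arXiv:2609.22383, 2026.

\end{thebibliography}

\section{Proofs} \label{sec:proofs}

\subsection{Proof with outcome model restrictions}

\begin{proof}[Proof of theorem \ref{t:main}]
Put $b(a,u)\coloneqq k_0(a,u)-\int h(a,w)\,P_W(dw\mid u)$. By \eqref{eq:ci}, $b(A,U)$ is the conditional expectation of $k_0(A,U)-h(A,W)$ given $(A,Z,U)$. Hence $b\in L_2(A,U)$ and
\[
\E{b(A,U)\mid Z}=\E{Y-h(A,W)-\varepsilon\mid Z}=0.
\]
Completeness gives $b(A,U)=0$ almost surely. By Fubini's theorem, $\E{\varepsilon}=0$ and overlap, in that order,
\begin{align*}
J-\E{\int h(a,W)\pi(a)\,d\mu(a)}
&=\int\E{Y(a)-h(a,W)}\pi(a)\,d\mu(a)\\
&=\int\E{b(a,U)}\pi(a)\,d\mu(a)=0. \qedhere
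\end{align*}
\end{proof}

\subsection{Proofs with first stage restrictions}

\begin{proof}[Proof of lemma \ref{l:rank}]
Monotonicity gives $G(\psi(z,x),z)=F_M(x)$, so $V=F_M(M)$. Every real random variable satisfies $M=F_M^{-1}(F_M(M))$ almost surely, where $F_M^{-1}$ is its quantile function. Conditioning on $S$ is therefore the same as conditioning on $(M,U)$. This gives overlap given $S$ and, since $A=\psi(Z,M)$, also $\varepsilon\CI(A,Z)\mid S$. Since $V$ is a function of $(A,Z)$, assumption \ref{a:cc} gives $W\CI(A,Z)\mid S$. Consequently $f(a\mid V,W)=\E{f(a\mid S)\mid V,W}$, which is positive almost everywhere on $\{\pi\neq0\}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:first}]
For any $h\in\Hobs$ and $q\in\Qobs$, condition on $(A,V,Z)$, then on $(A,V,W)$, and apply \eqref{eq:weight}:
\begin{equation} \label{eq:pair}
\IPW(q)=\E{\pi qh}=\E{\frac{\pi(A)}{f(A\mid V,W)}\,h}=\REG(h).
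\end{equation}
The middle terms converge absolutely because $\pi q$ and $h$ are square-integrable. Thus the three functionals agree, and their common value does not depend on $h\in\Hobs$. It suffices to find one $h\in\Hobs$ with $\REG(h)=J$.

For $h\in L_2(A,V,W)$ and $s=(v,u)$, put
\[
b(a,s)\coloneqq\int g(a,u,e)\,P_\varepsilon(de\mid s)-\int h(a,v,w)\,P_W(dw\mid s).
\]
By lemma \ref{l:rank}, equation \eqref{eq:ci} applies to each term, so $b(A,S)=\E{Y-h\mid A,Z,S}$. For $h\in\Hobs$, Fubini's theorem and \eqref{eq:weight} give
\begin{equation} \label{eq:error}
J-\REG(h)=\E{\int b(a,S)\pi(a)\,d\mu(a)}=\E{\frac{\pi(A)}{f(A\mid S)}\,b(A,S)}.
\end{equation}
If $\mathbb{H}_0$ is nonempty, choose $h\in\mathbb{H}_0$. Then $b(A,S)=\E{Y-h\mid A,S}=0$, so $h\in\Hobs$ and \eqref{eq:error} vanishes. Otherwise, choose $q_0\in\mathbb{Q}_0$ and any $h\in\Hobs$. Conditioning on $(A,S)$, on $(A,Z,S)$ and on $(A,V,Z)$ in turn shows that \eqref{eq:error} equals
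\[
\E{\pi q_0\,b(A,S)}=\E{\pi q_0\,(Y-h)}=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{l:control}]
Since $A\CI W_0\mid(Z,U)$, the function $\tau_0$ is a solution. Any solution $\tau$ satisfies
\[
\E{\rho\tau\mid Z}=\E{\kappa\tau\mid Z}=\E{\kappa\,1\{A\le a\}\mid Z},
\]
so the left side does not depend on the solution. Given $Z$, weighting by $\rho$ gives $U$ its marginal law. As $W_1\CI Z\mid U$, the left side is therefore $\int\tau(Z,w)\,dF_{W_1}(w)$. For $\tau=\tau_0$ it is also $\E{\rho\,\Prp{A\le a\mid Z,U}\mid Z}$, which equals $G(a,Z)$ because $M\CI Z\mid U$.
\end{proof}

\end{document}
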